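# Reinforcement Learning in Rich-Observation MDPs: The Price of Observations off the Optimal Path

Claude

*Autonomous unpublished manuscript*

## Abstract

In a rich-observation Markov decision process (ROMDP), $X$ hidden states emit $Y$ observations, and each observation belongs to one hidden state. Over long horizons, known regret bounds grow at least linearly with $Y$, even when the optimal policy keeps returning to only $Y^*\ll Y$ observations. We determine the price of the other observations.

We assume that the hidden MDP is communicating and has a unique optimal stationary distribution. The emission probabilities are arbitrary. The learner knows $X$, $Y$ and bounds on the hitting times, gaps and conditioning of the hidden MDP, but it does not know $Y^*$. The price depends on two rank conditions, analogous to controllability and observability. With the parameters of the hidden MDP treated as constants, we obtain regret $\tilde O(Y^*+Y^{2/3})$ under both conditions, $\tilde O(Y^*+Y^{4/5})$ under either one, and $\tilde O(Y^*)+O(Y/\log Y)$ under neither. In each case we prove a matching worst-case lower bound in $Y$, for any algorithm that avoids linear regret throughout the class.

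## 1 Introduction

A reinforcement learning agent pays for its ignorance through its regret, the reward it loses against an optimal policy. In an unstructured finite MDP, this price eventually grows at least linearly with the number of states, because any state left untried might be the best one.

Azizzadenesheli, Lazaric and Anandkumar (2016) studied how a small hidden state space can reduce the price. Their algorithm clusters all the observations of an ergodic ROMDP and runs UCRL on the clusters. Among their main open questions is whether, without ergodicity, one can cluster just the observations that are needed for the optimal policy.

Consider a robot whose best policy stays in a plain corridor, next to rooms that offer a huge variety of views. The robot has to make sure that the rooms hold nothing better. The average reward of a few visits does not settle this, since a room may be valuable only to an agent that has learned the right action for each view. We ask whether the robot can rule the rooms out without learning their views.

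**Contributions.** We show that it can, and we determine the cost. Let the hidden MDP be communicating with a unique optimal stationary distribution, and let $Y^*$ count the observations emitted on the support of that distribution. We call the hidden MDP *controllable* if fixed action sequences produce state distributions that span $\mathbb R^X$. We call it *reward-observable* if its states have linearly independent laws of future actions and rewards. Our regret bound is $\tilde O(Y^*)$ plus the following price $\Lambda(Y)$.

| | reward-observable | not assumed |
|---|---|---|
| **controllable** | $Y^{2/3}$ | $Y^{4/5}$ |
| **not assumed** | $Y^{4/5}$ | $Y/\log Y$ |

The three polynomial rates are attained up to one logarithmic factor, and the last up to a constant (Theorem 4). The constants depend only on parameters of the hidden MDP, which the learner is given. Each entry has a matching lower bound on instances with $Y^*=1$, for algorithms that avoid linear regret on the whole class (Theorem 5).

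The algorithm has two parts. The first estimates the optimal gain without clustering any observation. Under a rank condition, it does so by recovering the entire hidden MDP from repeated observations. The second part learns actions for more and more observations, and uses the estimated gain to decide when it has learned enough.

**Related work.** Sanders et al. (2020) and Jedra et al. (2023) study clustering in block Markov chains and block MDPs. Van Vuren et al. (2025) prove episodic regret $\tilde O(\sqrt N+Y)$ over $N$ steps, with a matching lower bound. In their class every policy visits every hidden state, so $Y^*=Y$. For the bandit case see Lee et al. (2023) and Lu and Zhang (2026). Methods based on function classes (Krishnamurthy et al., 2016; Du et al., 2019; Misra et al., 2020) pay the logarithm of the class size, which is $Y\log X$ for unrestricted decoders. Gap-dependent tabular bounds (Simchowitz and Jamieson, 2019) contain a term for every state.

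Kong et al. (2020) estimate the optimal value of linear contextual bandits from a sublinear number of samples. In contrast, Huang et al. (2018) show that $\Omega(Y)$ steps are needed even to detect a two-state hidden Markov chain without actions or rewards.

We use several ideas from elsewhere. Multi-view tensors and Jennrich's simultaneous diagonalization are standard (Leurgans et al., 1993; Anandkumar et al., 2014), and Du et al. (2019) describe a hidden state by the law of its predecessors. Collision statistics, and the hiding of rare symbols behind frequent ones, come from closeness testing, where the exponent $2/3$ also occurs (Batu et al., 2013; Valiant, 2011). The rate $Y/\log Y$ is typical of estimating the unseen (Valiant and Valiant, 2011). For it we adapt the smoothed Good–Toulmin weights of Orlitsky et al. (2016) and the moment matching of Wu and Yang (2019). Using a known target value to stop exploring appears in Kearns and Singh (2002) and Bubeck et al. (2013).

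## 2 Rich-Observation MDPs

A ROMDP has hidden states $\mathcal X$, observations $\mathcal Y$ and actions $\mathcal A$, of sizes $X,Y,A$. In hidden state $x_t$ the agent sees $y_t\sim O(\cdot|x_t)$ and plays $a_t$. It receives a reward $r_t$ with mean $R(x_t,a_t)$, and independently the hidden state moves according to the stochastic matrix $T_{a_t}$. The supports $\mathcal Y_x$ of the laws $O(\cdot|x)$ are disjoint, and $x_y$ denotes the state that emits $y$. Nothing else is assumed about $O$. We take $r_t\in\{0,1\}$, since rewards in $[0,1]$ can be rounded at random.

For $f:\mathcal Y\to\mathbb R$, write $\bar f(x)=\sum_yO(y|x)f(y)$. The agent follows a single trajectory from an arbitrary initial state. With $\rho^*$ the optimal gain, its regret is
$$\mathrm{Reg}_N=N\rho^*-\mathbb E\sum_{t=1}^Nr_t .$$
Fix an integer $H\ge1$ and $\Delta\in(0,1]$.

**Assumption 1 (Communication).** Under uniformly random actions, all expected hitting and return times between hidden states are at most $H$.

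**Assumption 2 (Unique optimum).** There are a nonempty set $\mathcal C\subseteq\mathcal X$ and a policy $\pi^*:\mathcal C\to\mathcal A$ under which $\mathcal C$ is closed and has expected hitting times at most $H$. For some $h:\mathcal X\to[0,H]$, the quantity
$$\mathrm{gap}(x,a)=\rho^*+h(x)-R(x,a)-T_ah(x)$$
is zero on the *optimal pairs* $(x,\pi^*(x))$, $x\in\mathcal C$, and at least $\Delta$ on all other pairs.

Every communicating hidden MDP with a unique optimal stationary state-action distribution satisfies both assumptions for some $H,\Delta$. Indeed, that distribution is a vertex of the average-reward linear program, so it is supported on one recurrent class of a deterministic policy. A strictly complementary dual solution (Goldman and Tucker, 1956) provides $h$. For any communicating $T$, uniqueness holds for almost every $R$.

We define $Y^*=\sum_{x\in\mathcal C}|\mathcal Y_x|$. A *mistake* is a step at which $(x_t,a_t)$ is not an optimal pair. Summing the definition of the gap along the trajectory gives
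$$\Delta\,\mathbb E[\#\text{mistakes}]-H\ \le\ \mathrm{Reg}_N\ \le\ (H+1)\,\mathbb E[\#\text{mistakes}]+H.\tag{1}$$
The optimal bias has span at most the diameter (Bartlett and Tewari, 2009), and the hidden diameter is at most $H$. So the optimal $J$-step value satisfies
$$|V_J(x)-J\rho^*|\le H\quad\text{for all }x.\tag{2}$$

A *probe* plays uniformly random actions for a number of steps drawn uniformly from $\{1,\dots,2H\}$. By Markov's inequality it ends in any given hidden state with probability at least $1/(4H)$, whatever the past. A *sample* is a probe followed by one more uniformly random action, whose transition $(y,a,r,y')$ we record.

Throughout, $N,Y\ge3$ and $L=\log(NY)$. The letter $\kappa$ denotes a quantity, possibly different at each occurrence, that is polynomial in $X,A,H,1/\Delta$. When a rank condition is assumed, it is also polynomial in the parameters $(2A)^\ell$ and $1/\sigma$ defined next.

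## 3 Learning the Hidden MDP

Let $\omega$ be the stationary law of the hidden state under uniformly random actions, so that $\omega(x)\ge1/H$. For this random walk, define the matrices
$$P_\ell(u,x)=A^{-\ell}(\omega T_{u_1}\cdots T_{u_\ell})(x),\qquad F_\ell(w,x)=\mathbb P\big((a_1,r_1,\dots,a_\ell,r_\ell)=w\mid x_1=x\big).$$
The hidden MDP is **controllable** if the $X$-th singular value of $P_\ell$ is at least $\sigma>0$. It is **reward-observable** if the same holds for $F_\ell$.

Neither condition involves $O$. The first holds for some $\sigma$ if, starting from $\omega$, each hidden state is reached with probability above $1/2$ by some word of $\ell$ actions. The second holds for some $\sigma$ if the vectors $R(x,\cdot)$ are linearly independent.

**Repeated observations as views.** Let $p_t$ be the one-hot encoding of the $\ell+1$ actions before time $t$. Let $q_t$ be the one-hot encoding of the $\ell+1$ action-reward pairs starting at $t$. Two times with the same observation share their hidden state, and this is the only use we make of observations. Choose an order $k$ and a tensor $\Phi$ as follows.

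| assumed | $k$ | $\Phi$ |
|---|---|---|
| both conditions | 2 | $\Phi(s,t)=p_s\otimes q_s\otimes p_t$ |
| controllable | 3 | $\Phi(s,t,u)=p_s\otimes p_t\otimes p_u$ |
| reward-observable | 3 | $\Phi(s,t,u)=q_s\otimes q_t\otimes q_u$ |

**Algorithm 1 (Collision tensor).**

1. Play $n+2\ell+2$ uniformly random actions, and keep $n$ consecutive times at which both views are defined. Let $I_y$ be the set of kept times with observation $y$, and let $n_y=|I_y|$.
2. Form $\widehat M=\sum_{y:\,n_y\ge k}n_yU(I_y)$, where $U(I)$ is the average of $\Phi$ over ordered $k$-tuples of distinct times in $I$.
3. Decompose $\widehat M$ and solve linear equations for $T$ and $R$, as in Appendix A.

**Lemma 1.** Suppose that Assumption 1 and at least one rank condition hold. Algorithm 1 runs in polynomial time. With probability at least $1-\delta$, and up to a relabeling of the hidden states, it estimates every entry of $T$ and $R$ within
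$$\kappa\sqrt{\frac{\log(2/\delta)}{n}}\Big(1+\frac Yn\Big)^{k-1}.$$

The error becomes small at $n\approx Y^{2/3}$ for $k=2$ and at $n\approx Y^{4/5}$ for $k=3$. Different hidden states may produce collisions at very different rates, so the decomposition must be insensitive to the ratios between its weights.

**Without a rank condition.** In general we estimate only the gain. We run value iteration with signed functions of the observation that are correct on average within each hidden state.

**Lemma 2.** Under Assumption 1, for each $\epsilon\in(0,1)$ there is $C=C(X,A,H,\epsilon)$ such that $C\big(Y/\log Y+\log^5(2/\delta)\big)$ steps suffice to estimate $\rho^*$ within $\epsilon$, with probability at least $1-\delta$.

## 4 RL in ROMDPs

We now turn a coarse estimate of the gain into exactly optimal play. Set
$$\epsilon=\frac{\Delta}{32H},\quad K=\Big\lceil\frac{4H^2}\Delta\Big\rceil,\quad\gamma=1-\frac1K,\quad\xi=\frac\Delta{32K},\quad\eta=\frac\xi K,\quad J=\Big\lceil K\log\frac1\xi\Big\rceil .$$
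Let $m$ and $W$ be integers of size $\kappa L$, large enough for the concentration bounds in Appendix C.

**Algorithm 2.** The input is an estimate $\hat\rho$. For $n=1,2,4,\dots$, run the following epoch, discarding the data and assignments of earlier epochs.

1. *Plan.* Set $f_0=0$. In each round $i=1,\dots,J+1$, collect $n$ samples.
   - Call $y$ *covered* if it has at least $m$ samples for every action in this round.
   - For covered $y$, let $Q_i(y,a)$ be the mean of $r+\gamma f_{i-1}(y')$ over the first $m$ samples of $(y,a)$, and let $f_i(y)=\max_aQ_i(y,a)$. For other $y$, let $f_i(y)=0$.

   Let $\mathcal K$ be the set of observations covered in every round. *Assign* to each $y\in\mathcal K$ an action that maximizes $Q_{J+1}(y,\cdot)$.

2. *Act.* Perform $n$ runs. Each starts with a probe and continues as follows.
   - *Test.* Play assigned actions for $W$ steps. End the run if an observation outside $\mathcal K$ appears, or if the total reward of the $W$ steps is below $W(\hat\rho-2\epsilon)$.
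   - *Exploit.* Play assigned actions until an unassigned observation $y$ appears.
   - *Learn.* At $y$, play an action with the fewest stored values, store $r+\gamma f_J(y')$, and end the run. Once $y$ has $m$ stored values per action, assign to it the action with the best mean.

**Lemma 3.** Under Assumptions 1 and 2, if $|\hat\rho-\rho^*|\le\epsilon$, then with probability at least $1-1/N$, Algorithm 2 makes at most $\kappa Y^*L^3$ mistakes in $N$ steps.

**Theorem 4.** Suppose that Assumptions 1 and 2 hold. The learner is given $N,Y,X,A,H,\Delta$, and is told which rank conditions are assumed, with their parameters $\ell,\sigma$. It does not know $Y^*$. Estimating $\rho^*$ and then running Algorithm 2 gives
$$\mathrm{Reg}_N\le\kappa Y^*L^3+\begin{cases}\kappa\,Y^{2/3}L&\text{under both rank conditions,}\\ \kappa\,Y^{4/5}L&\text{under either rank condition,}\\ C\,(Y/\log Y+L^5)&\text{with no rank condition,}\end{cases}$$
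where $C$ depends only on $X,A,H,\Delta$.

**Remark.** The saving requires $Y^*\ll Y$. In an ergodic ROMDP, $Y^*$ counts all emitted observations. Also, $H$ is a random-walk hitting time and may be much larger than the hidden diameter, and our bound on $C$ is not polynomial. In the first two cases one may use $\lceil\log N\rceil$ in place of $H$, $1/\Delta$ and $1/\sigma$. Once $\log N$ exceeds their true values, this costs only logarithmic factors.

**Lower bounds.** Each cell of the table in Section 1 defines a class: the ROMDPs with $Y$ observation symbols that satisfy Assumptions 1 and 2 and the rank conditions of that cell.

**Theorem 5.** For each cell there are fixed values of $X\le8$, $A\le7$, $H,\Delta,\ell,\sigma$ and constants $c,Y_0>0$ such that the following holds for all $N\ge Y\ge Y_0$.

1. Any algorithm with $\mathrm{Reg}_N\le cN$ on every member of the class has $\mathrm{Reg}_N\ge c\,\Lambda(Y)$ on a member with $Y^*=1$.
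2. In the class with both rank conditions, for every $B\in[Y_0,Y]$, any algorithm has $\mathrm{Reg}_N\ge cB$ on a member with $Y^*\le B$.

## 5 Conclusion

Under Assumptions 1 and 2, the regret needs to be linear only in the number of observations that the optimal policy keeps seeing. The others can be ruled out together, at a worst-case price of $Y^{2/3}$, $Y^{4/5}$ or $Y/\log Y$. Which price applies depends on whether past actions and future rewards distinguish the hidden states. We have not optimized the dependence on the hidden MDP, and a gap-free version remains open.

## Appendix A. Proof of Lemma 1

Notation introduced in an appendix is local to it. Put $L_\delta=\log(2/\delta)$ and $\zeta=\sqrt{L_\delta/n}\,(1+Y/n)^{k-1}$. Errors never exceed one, so we may assume $\zeta\le1/\kappa$ for a sufficiently large $\kappa$. The probabilistic statements below hold together with probability at least $1-\delta$.

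**The views.** In the stationary walk, $p_t$ and $q_t$ are independent given $x_t=x$. Denote their conditional means by $\mathsf p_x$ and $\mathsf q_x$. These are the columns of $P_{\ell+1}\operatorname{diag}(\omega)^{-1}$ and of $F_{\ell+1}$. Summing out the first action in $P_{\ell+1}$ gives $P_\ell$, and summing out the last pair in $F_{\ell+1}$ gives $F_\ell$. So under the corresponding rank condition, each of the two matrices of means has $X$-th singular value at least $\sigma/\sqrt{2A}$.

From any initial state, entrywise,
$$\Big|\sum_t\mathbb 1\{x_t=x\}\,p_t\otimes q_t-n\,\omega(x)\,\mathsf p_x\otimes\mathsf q_x\Big|\le\kappa\sqrt{nL_\delta}.\tag{3}$$
To see this, replace each term by its conditional expectation given the history up to $x_{t-\ell-1}$. Azuma's inequality on each residue class modulo $2\ell+3$ bounds the error. What remains is the sum of a $[0,1]$-valued function of the hidden state. Its Poisson equation has a solution bounded by $H$, so a second use of Azuma's inequality gives (3). In particular, each state $x$ has $n_x\ge n/(2H)$ visits.

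**The tensor.** Let $(\alpha_x,\beta_x)$ be $(\mathsf p_x,\mathsf q_x)$, $(\mathsf p_x,\mathsf p_x)$ or $(\mathsf q_x,\mathsf q_x)$ in the three cases. Condition on all hidden states, actions and rewards. The observations are then independent, and identically distributed over the set $I_x$ of visits to $x$. Given its size, $I_y$ is therefore a uniform subset of $I_{x_y}$. Hence the conditional mean of $\widehat M$ is exactly $\sum_xw_xU(I_x)$, where
$$w_x=\sum_{y\in\mathcal Y_x}\mathbb E\big[n_y\mathbb 1\{n_y\ge k\}\big]=n_x\sum_yO(y|x)\,\mathbb P\big(\mathrm{Bin}(n_x-1,O(y|x))\ge k-1\big).$$
At least half of the mass of $O(\cdot|x)$ lies on observations of probability at least $1/(2Y)$. Thus
$$n\ \ge\ w_x\ \ge\ \kappa^{-1}n\,(1+Y/n)^{-(k-1)}.$$

Allowing repeated times changes $U(I_x)$ by $O(1/n_x)$. So by (3), $U(I_x)$ is within $\kappa\sqrt{L_\delta/n}$ of $\alpha_x\otimes\beta_x\otimes\alpha_x$.

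Adding one time to a set $I$ of size $j\ge k$ replaces $jU(I)$ by $(j+1-k)U(I)+kU'$, where $U'$ averages the tuples that contain the new time. Each entry changes by at most $k$, and this also holds when $j<k$. Changing one observation therefore changes each entry of $\widehat M$ by at most $2k$. McDiarmid's inequality gives
$$\widehat M=\sum_xw_x\,\alpha_x\otimes\beta_x\otimes\alpha_x+E,\qquad\|E\|_F\le\kappa\sqrt{nL_\delta}\le\kappa\zeta\min_xw_x.\tag{4}$$

**The decomposition.** Let $\mathsf A,\mathsf B$ have columns $\alpha_x,\beta_x$. Write $\widehat M(v)$ and $E(v)$ for contraction with $v$ along the third mode. Define
$$G=\mathsf A\operatorname{diag}(w)\mathsf B^\top,\qquad S_v=\mathsf A\operatorname{diag}(\mathsf A^\top v)\mathsf A^\dagger .$$
Then $\widehat M(\mathbf 1)=G+E(\mathbf 1)$ and $\widehat M(v)=S_vG+E(v)$. The $X$-th singular value of $G$ is at least $\min_xw_x/\kappa$.

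The algorithm computes the best rank-$X$ approximation $\widehat G$ of $\widehat M(\mathbf 1)$ and sets $\widehat S_v=\widehat M(v)\widehat G^\dagger$. Let $\Pi$ and $\widehat\Pi$ be the orthogonal projections onto the column spaces of $G$ and $\widehat G$. Since $S_v\Pi=S_v$ and $\widehat M(\mathbf 1)\widehat G^\dagger=\widehat\Pi$,
$$\widehat S_v-S_v=S_v(\widehat\Pi-\Pi)+\big(E(v)-S_vE(\mathbf 1)\big)\widehat G^\dagger .$$
By (4) and the inequalities of Weyl and Wedin, $\|\widehat G^\dagger\|\le\kappa/\min_xw_x$ and $\|\widehat\Pi-\Pi\|\le\kappa\zeta$. Hence $\|\widehat S_v-S_v\|\le\kappa\zeta$ for every $v$ with entries in $[1,2]$. The largest weight does not enter this bound.

The matrix $S_v$ has eigenvectors $\alpha_x$ with eigenvalues $\langle v,\alpha_x\rangle\in[1,2]$, and it vanishes on their orthogonal complement. This eigenbasis has condition number at most $\kappa$. Any two of the $\alpha_x$ differ by at least $1/\kappa$ in some coordinate. So for $v$ with independent uniform entries in $[1,2]$, the $X$ nonzero eigenvalues are pairwise $1/\kappa$-separated with probability at least $1/2$.

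Draw $O(L_\delta)$ such vectors, and keep the one for which the $X$ eigenvalues of $\widehat S_v$ of largest modulus are best separated. By the Bauer–Fike theorem, the true eigenvalues for this $v$ are $1/\kappa$-separated. The resolvent of $S_v$ then has norm at most $\kappa$ on a circle isolating each of them, so each spectral projection moves by at most $\kappa\zeta$. The corresponding eigenvectors of $\widehat S_v$, scaled to sum to one, estimate the $\alpha_x$ within $\kappa\zeta$.

**The model.** Suppose $\alpha_x=\mathsf p_x$. By (3), the average of $p_t$ estimates $\mathsf A\omega$. This gives $\omega$, then $P_{\ell+1}$ and $P_\ell$. The rows of $P_{\ell+1}$ whose word ends in $a$ form $P_\ell T_a/A$. Also by (3), the frequency of times preceded by the word $u\in\mathcal A^\ell$, with $a_t=a$ and $r_t=1$, estimates $(P_\ell R(\cdot,a))(u)/A$. Applying $AP_\ell^\dagger$ recovers $T_a$ and $R(\cdot,a)$.

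Suppose $\alpha_x=\mathsf q_x$. The marginals of $F_{\ell+1}$ give $R$ and $F_\ell$. Its rows that start with $a$, summed over the first reward, form $F_\ell T_a^\top/A$. Applying $AF_\ell^\dagger$ recovers $T_a$.

Each of these operations multiplies the error by at most $\kappa$. So does a final projection onto stochastic matrices and onto rewards in $[0,1]$. ∎

## Appendix B. Proof of Lemma 2

Here $C$ and all implicit constants depend only on $X,A,H,\epsilon$. Terms $o(1)$ vanish as $n\to\infty$, uniformly in $Y$ and $O$.

**The estimator.** Let $J=\lceil4H/\epsilon\rceil$. Choose a polynomial $\phi$, of some degree $D\ge1$, with $|\phi(z)-\max_az_a|\le\epsilon/8$ on $[-2J,2J]^A$. Write $\phi(z)=\Psi(z,\dots,z)$, where $\Psi$ is affine in each of its $D$ vector arguments. Put
$$s=\frac{\log n}{100JD^J},\qquad g(j)=1-\frac{(-s)^jj!}{(2j+1)!}.$$
Then $g(0)=0$ and $|g(j)-1|\le s^j/j!\le e^s$. The sine series gives
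$$\mathbb E\,g(\mathrm{Poi}(\lambda))=1-e^{-\lambda}\frac{\sin\sqrt{s\lambda}}{\sqrt{s\lambda}}.\tag{5}$$

Set $f_0=0$. In round $i=1,\dots,J$, collect $D$ batches of $n$ samples. Give a sample $(y,a,r,y')$ the vector $Z=A\,(r+f_{i-1}(y'))\,e_a$. If $y$ has $n_y$ samples in batch $b$, let $z_b(y)$ be $g(n_y)$ times the mean of their vectors, and zero if $n_y=0$. Define
$$f_i(y)=\Psi(z_1(y),\dots,z_D(y)).$$
Finally, let $\hat\rho$ be the mean of $f_J(y)/J$ over $n$ fresh samples.

We have $1+\|f_i\|_\infty\le C\big(e^s(1+\|f_{i-1}\|_\infty)\big)^D$. The choice of $s$ therefore gives $\|f_i\|_\infty\le Cn^{1/100}$ for all $i\le J$.

**One round.** We prove by induction that $\|\bar f_i-V_i\|_\infty\le i\epsilon/2$. Condition on $f_{i-1}$, fix $x$, and put $Q_a=R(x,a)+T_a\bar f_{i-1}(x)$. By induction, $Q\in[-2J,2J]^A$.

For each batch, the samples recorded at $x$ can be read from an independent i.i.d. list drawn in advance. In these lists $y\sim O(\cdot|x)$, and $Z$ is independent of $y$ with mean $Q$. Except with probability $e^{-\Omega(n)}$, each batch uses between $n/(8H)$ and $n$ entries. We fix these lengths and take a union bound over their at most $n^D$ values.

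Call $y$ *heavy* if $O(y|x)\ge n^{-3/4}$. Except with probability $\exp(-\Omega(n^{0.22}))$, in every batch each heavy $y$ has $n_y\ge n^{1/4}/(16H)$, and its mean vector is within $n^{-1/200}$ of $Q$. This follows from the Chernoff and Hoeffding bounds. Then $g(n_y)=1+o(1)$, and so $f_i(y)=\phi(Q)+o(1)$.

For any other $y\in\mathcal Y_x$, we have $\mathbb Ez_b(y)=\mathbb E[g(n_y)]\,Q$. By Le Cam's inequality, the binomial variable $n_y$ is within $n^{-1/2}$ in total variation of a Poisson variable with the same mean. So (5) gives
$$|\mathbb Eg(n_y)-1|\le\min\big\{1,\ C(snO(y|x))^{-1/2}\big\}+o(1).$$
The lists are independent and $\Psi$ is affine in each argument, so $\mathbb Ef_i(y)=\Psi(\mathbb Ez_1(y),\dots,\mathbb Ez_D(y))$. By Cauchy–Schwarz,
$$\sum_{y\text{ not heavy}}O(y|x)\,|\mathbb Ef_i(y)-\phi(Q)|\le C\sqrt{\frac Y{n\log n}}+o(1).$$
Changing one sample changes $\sum_{y\text{ not heavy}}O(y|x)f_i(y)$ by at most $Cn^{-0.74}$. By McDiarmid's inequality, this sum is within $n^{-0.1}$ of its mean, except with probability $\exp(-\Omega(n^{0.28}))$.

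Altogether,
$$|\bar f_i(x)-\max_aQ_a|\le\frac\epsilon8+C\sqrt{\frac Y{n\log n}}+o(1).$$
This is at most $\epsilon/2$ when $n$ is at least a large constant times $Y/\log Y$, which completes the induction.

**The final estimate.** By (2), $\bar f_J(x)/J$ is within $3\epsilon/4$ of $\rho^*$ for every $x$. Azuma's inequality for the last $n$ samples then gives $|\hat\rho-\rho^*|\le\epsilon$. For large $n$ the total failure probability is at most $\exp(-n^{1/5})$, and the procedure uses $Cn$ steps. ∎

## Appendix C. Proofs of Lemma 3 and Theorem 4

**A discounted potential.** We construct $v:\mathcal X\to[0,\infty)$, with $v\le K$ on $\mathcal C$, such that
$$v(x)-R(x,a)-\gamma T_av(x)\ \begin{cases}=0&\text{on optimal pairs,}\\ \ge\Delta/2&\text{on all other pairs.}\end{cases}\tag{6}$$

On $\mathcal C$, let $v$ be the $\gamma$-discounted value of $\pi^*$. This gives the equality. The function $w=v-h$ is the discounted value of $\pi^*$ for the reward $\psi=\rho^*-T_{\pi^*}h/K$. Thus both $\psi$ and $w/K$ lie in $[\rho^*-H/K,\rho^*]$. For $x,x'\in\mathcal C$, with $\tau$ the hitting time of $x'$,
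$$w(x)-w(x')=\mathbb E_x\sum_{0\le t<\tau}\gamma^t\big(\psi(x_t)-w(x')/K\big)\le H^2/K.$$

Extend $w$ outside $\mathcal C$ by one of its values, and put $v=h+w$. The left side of (6) equals
$$\mathrm{gap}(x,a)+\frac{T_ah(x)}K+\Big(\frac{T_aw(x)}K-\rho^*\Big)+\big(w(x)-T_aw(x)\big)\ \ge\ \mathrm{gap}(x,a)-\frac{H+H^2}K .$$
This proves (6). It also gives $\min v\ge\gamma\min v$, so $v\ge0$.

**The good event.** For $x\in\mathcal C$, let $g_x(z)$ be the expected time to reach $x$ from $z\in\mathcal C$ under $\pi^*$. Set $g_x=0$ at $x$ and outside $\mathcal C$. With $m$ and $W$ of size $\kappa L$, the following hold up to time $N$ with probability at least $1-1/(2N)$.

- **(a)** Every mean of $m$ values $r+\gamma f(y')$ that the algorithm computes for a pair $(y,a)$ is within $\xi$ of $R(x_y,a)+\gamma T_a\bar f(x_y)$.
- **(b)** Over every window of $W$ steps, the sum of $r_t+\mathrm{gap}(x_t,a_t)-\rho^*$ is at most $\epsilon W$ in absolute value. So is the sum of $g_x(x_{t+1})-T_{a_t}g_x(x_t)$, for each $x\in\mathcal C$.
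- **(c)** For every test and every $x\in\mathcal C$ with $O(\mathcal K|x)<1-\eta$, the first $\lceil W/(8H)\rceil$ observations emitted by $x$ from the start of the test do not all lie in $\mathcal K$.

Item (a) is Hoeffding's inequality. The values lie in $[0,K]$, and the decision to record a transition is made before its outcome is seen. Item (b) is Azuma's inequality, after telescoping $h$. Each event excluded in (c) has probability at most $e^{-\eta W/(8H)}$.

**Accurate epochs assign optimal actions.** Call an epoch *accurate* if $O(\mathcal K|x)\ge1-\eta$ for all $x\in\mathcal C$.

In any epoch, (a), (6) and induction give $f_i(y)\le v(x_y)+K\xi$ for every emitted $y$. Put $d_i=\max_{x\in\mathcal C}(v(x)-\bar f_i(x))_+$. For $x\in\mathcal C$, we have $f_i\ge v(x)-\gamma d_{i-1}-\xi$ on $\mathcal K\cap\mathcal Y_x$, and $f_i\ge0\ge v(x)-K$ on the rest of $\mathcal Y_x$. In an accurate epoch it follows that
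$$d_i\le\gamma d_{i-1}+\xi+\eta K,\qquad\text{so}\qquad d_J\le\gamma^JK+2K\xi\le3K\xi .$$

Consider an assignment to an observation of $x\in\mathcal C$ in an accurate epoch. The estimate for $\pi^*(x)$ is at least $v(x)-3K\xi-\xi$. Every other estimate is at most $v(x)-\Delta/2+K\xi+\xi$. Since $6K\xi<\Delta/2$, the assigned action is $\pi^*(x)$.

**Passing a test certifies accuracy.** A passed test has reward at least $W(\rho^*-3\epsilon)$. By (b), its number $b$ of mistakes is at most $4\epsilon W/\Delta=W/(8H)$.

Fix $x\in\mathcal C$ and let $n_x$ count its visits during the test. The conditional drift of $g_x$ is $-1$ at optimal pairs away from $x$, and at most $H$ otherwise. By (b),
$$-H\le-(W-b-n_x)+H(b+n_x)+\epsilon W .$$
Since $H+\epsilon W\le W/2$, we get $b+n_x\ge W/(4H)$, and so $n_x\ge W/(8H)$. All observations in the test were in $\mathcal K$. By (c), the epoch is accurate.

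The test has also visited $\mathcal C$, and the assigned actions keep the agent there. So the exploit phase makes no mistakes, however long it lasts. Every epoch, accurate or not, therefore makes at most
$$(J+1)(2H+1)n+(2H+W+1)n\le\kappa Ln$$
mistakes.

**A large epoch does not end.** Let $\eta'=\min\{\eta,1/(2W)\}$ and $n^*=8HAmY^*/\eta'\le\kappa Y^*L^2$. Consider the first epoch with $n\ge n^*$.

A sample is at $(y,a)$ with conditional probability at least $O(y|x_y)/(4HA)$. By Chernoff's bound, except with probability $1/(4N)$, the set $\mathcal K$ contains every observation of $\mathcal C$ with emission probability at least $\eta'/Y^*$. Then $O(\mathcal K|x)\ge1-\eta'$ on $\mathcal C$, and the epoch is accurate.

In each run, with conditional probability at least $1/(8H)$, the probe ends in $\mathcal C$ and all $W$ test observations lie in $\mathcal K$. Such a test has no mistakes, so it passes by (b). Except with probability $1/(4N)$, completing $n$ runs would thus involve at least $n/(16H)>AmY^*$ passed tests.

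A run that passes its test can end only by storing a value for an observation of $\mathcal C$. At most $AmY^*$ such values are stored in an epoch. Hence this epoch does not end by time $N$. Summing $\kappa Ln$ over the epochs with $n\le2n^*$ proves Lemma 3. ∎

**Proof of Theorem 4.** Take $\delta=1/N$. With no rank condition, Lemma 2 supplies $\hat\rho$.

Otherwise, run Algorithm 1 and compute the optimal $J'$-step value of the estimated model, where $J'=\lceil2H/\epsilon\rceil$. Let $\hat\rho$ be this value at any state, divided by $J'$. If the entrywise model error is $e$, then (2) and induction on the horizon give $|\hat\rho-\rho^*|\le\epsilon/2+2XJ'e$. By Lemma 1, this is at most $\epsilon$ for $n=\kappa LY^{(2k-2)/(2k-1)}$.

Count every estimation step as a mistake, and apply Lemma 3 and (1). The failure events add at most two mistakes in expectation. ∎

## Appendix D. Proof of Theorem 5

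### D.1 Reduction to testing

Each instance starts in a home state $o$ with a single observation. There, action $0$ stays and pays $1/2$ on average. Any other action starts an *excursion*, which returns home within three steps. The names of all other observations are permuted uniformly at random.

We build random instances $M_0$ and $M_1$ in the class with three properties.

- In $M_0$, the only optimal pair is $(o,0)$, so $Y^*=1$.
- In $M_1$, the pair $(o,0)$ is a mistake.
- The first $n$ excursions of any algorithm can be simulated from a data set whose laws under $M_0$ and $M_1$ are within $1/4$ in total variation. Here $n=\Theta(\Lambda(Y))$.

Let $\mathcal E$ be the event that fewer than $n$ excursions start in $N$ steps. If $\mathbb P_0(\mathcal E)\le1/2$, the expected number of mistakes in $M_0$ is at least $n/2$. Otherwise $\mathbb P_1(\mathcal E)\ge1/4$, and the expected number of mistakes in $M_1$ is at least $(N-3n)/4\ge N/8$. By (1), this proves part 1.

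### D.2 Instances with rank conditions

Action $0$ always pays $1/2$ and leads home. Actions not described below pay $0$ and lead home.

The first layer has states $s_0,s_1,s_2$. At home, actions $1$ and $2$ have signs $u=+1$ and $u=-1$. They lead to $s_0$ with probability $1/2$, and to $s_i$ with probability $\lambda_i(1+u\alpha_i)/2$ for $i=1,2$. Action $3$ leads to $s_0$. At home, action $1$ pays $1/2-\theta$ and the other nonzero actions pay $1/8$.

*One-layer version* ($X=A=4$). At $s_i$, $i=1,2$, action $1$ pays $(1+\beta_i)/2$. At $s_0$, actions $1$ and $2$ pay $1/4$. All of these lead home.

*Two-layer version* ($X=8$, $A=7$). There is a second layer $z_0,\dots,z_3$.

- In the first layer, action $1$ pays $1/4$. It takes $s_0$ to $z_0$. For $i=1,2$, it takes $s_i$ to $z_1$ and $z_2$ with probability $(1+\beta_i)/4$ each, and otherwise to $z_3$.
- At home, action $3+j$ leads to $z_0$ or $z_j$ with equal probability, for $j=1,2,3$.
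- In the second layer a sign is drawn. It is $+$ at $z_1$, $-$ at $z_2$, and uniform at $z_0$ and $z_3$. Action $1$ pays one if the sign is $+$, and action $2$ pays one if it is $-$. Both pay zero otherwise and lead home.

We use three pairs of instances.

| pair | layers | instance | $\lambda$ | $\alpha$ | $\beta$ | $\theta$ |
|---|---|---|---|---|---|---|
| I (both conditions) | 1 | $M_0$ | $(\frac12,\frac12)$ | $(1,-1)$ | $(\frac12,-\frac12)$ | $\frac5{32}$ |
| | | $M_1$ | $(\frac12,\frac12)$ | $(\frac12,-\frac12)$ | $(1,-1)$ | $\frac5{32}$ |
| II (reward-observable) | 1 | $M_0$ | $(\frac15,\frac45)$ | $(0,0)$ | $(1,-\frac14)$ | $\frac9{160}$ |
| | | $M_1$ | $(\frac12,\frac12)$ | $(0,0)$ | $(\frac12,-\frac12)$ | $\frac9{160}$ |
| III (controllable) | 2 | $M_0$ | $(\frac12,\frac12)$ | $\beta$ | $(\frac12,-\frac12)$ | $\frac{31}{640}$ |
| | | $M_1$ | $(\frac15,\frac45)$ | $\beta$ | $(1,-\frac14)$ | $\frac{31}{640}$ |

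**Optimal policies.** Measure rewards relative to $1/2$ per step. With $d$ layers, the best excursion that starts with action $1$ is worth
$$-\theta+\frac1{4d}\sum_i\lambda_i(1+\alpha_i)(\beta_i)_+ .$$
For the three pairs this equals $\mp1/32$, $\mp1/160$ and $\mp1/640$, with the negative sign in $M_0$. Every other excursion is worth at most $-3/8+1/4$.

Every recurrent class contains $o$. So staying home is the unique optimum in $M_0$. In $M_1$ the unique optimum plays action $1$ at $o$ and $s_1$, and action $0$ at $s_0$ and $s_2$. In pair III it also bets correctly at $z_1$ and $z_2$, and it never reaches $z_0$ or $z_3$. All six hidden MDPs are communicating, so Assumptions 1 and 2 hold with absolute constants.

**Rank conditions.** Take $\ell=3$. In the one-layer version, the row space of $F_\ell$ contains $\mathbf 1,R(\cdot,1),R(\cdot,2),R(\cdot,3)$. These vectors are independent because $\beta_1\ne\beta_2$. If $\alpha_1\ne\alpha_2$, the rows of $P_\ell$ for the words $000,003,001,002$ span the coordinates $o,s_0,s_1,s_2$. In the two-layer version, the words $031,004,005,006$ add $z_0,\dots,z_3$.

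**Emissions.** Let $k=2$ for pair I and $k=3$ for the other pairs. For a small constant $c_0$, put
$$Y'=10\lfloor Y/70\rfloor,\qquad n=\big\lfloor c_0(Y')^{(2k-2)/(2k-1)}\big\rfloor,\qquad\mu=n/Y'.$$
All emissions are uniform. The *mask* states $s_0,z_0$ have $n$ observations each. The remaining states other than $o$ are *light*: $s_i$ has $\lambda_iY'$ observations, and $z_1,z_2,z_3$ have $Y'$ each. The total is at most $Y$. Implicit constants below do not depend on $c_0$.

### D.3 Indistinguishability

A *record* lists the one or two observations seen away from home in an excursion that plays action $1$ in the first layer. Its *label* consists of the entry action and the rewards that actions $1$ and $2$ would pay at its last state. In the one-layer version these two rewards are drawn independently. A record suffices to simulate an excursion of any policy, since all other rewards have known laws.

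The data set contains $\mathrm{Poi}(2n)$ independent records for each entry action. With probability $1-o(1)$ it contains at least $n$ of each. Every label that can occur on a light record occurs on a mask record with constant probability.

View the observations as vertices, tagged by layer, and the records as labeled edges or half-edges. Let $Z_\tau$ count the connected components of isomorphism type $\tau$. Under both hypotheses, the law of the data is invariant under renaming observations and reordering records. So the vector $Z$ is a sufficient statistic. It is a sum $Z^{\rm mask}+Z^{\rm light}$ of independent vectors, and the first has the same law under both hypotheses.

**Lemma 6.** Let $\tau$ be a tree with at most five records, all of whose labels occur in the mask. Then the laws of $Z^{\rm mask}$ and $Z^{\rm mask}+e_\tau$ are within $O(n^{-1/2})$ in total variation.

*Proof.* We drop the superscript. Each possible mask edge has a Poisson multiplicity of mean $\Theta(1/n)$, and each possible half-edge has one of mean $\Theta(1)$. These means depend only on the label.

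Let $\tau$ have $i$ and $j$ vertices in the two layers, and let $U_1(z),U_2(z)$ count the mask vertices left unused by a configuration $z$. Counting the ways to place one more copy of $\tau$ gives
$$(z_\tau+1)\,\mathbb P(Z=z+e_\tau)=G(z)\,\mathbb P(Z=z),\qquad G=c_\tau\,(U_1)_i\,(U_2)_j,$$
where $(U)_i$ is a falling factorial. The tree has $i+j-1$ full edges, so $c_\tau=\Theta(n^{1-i-j})$.

Summing over $z$ shows that $Z_\tau$ and $G$ have the same mean $\nu$. Any fixed $i+j$ vertices are all unused with probability $\Omega(1)$, so $\nu=\Theta(n)$. Adding a record changes $Z_\tau$ and $G$ by $O(1)$. By the Poincaré inequality for Poisson processes, both have variance $O(n)$. The total variation distance is therefore
$$\mathbb E\Big(1-\frac G{Z_\tau+1}\Big)_+\le\mathbb P\Big(Z_\tau<\frac\nu2\Big)+\frac2\nu\,\mathbb E|Z_\tau+1-G|=O(n^{-1/2}).\qquad∎$$

**Coupling the light records.** For $j\le6$, the expected number of connected sets of $j$ light records is $O(n\mu^{j-1})$. The expected number of cycles with at most five edges, including double edges, is $O(\mu^2)$. Since $n\mu^5\to0$, with probability $1-o(1)$ every light component is a tree with at most five records. We work on this event under both hypotheses.

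The number of light records with each label is Poisson, with the same mean in $M_0$ and $M_1$. In pair I, these means depend only on $\sum\lambda_i\alpha_i=\sum\lambda_i\beta_i=0$ and $\sum\lambda_i\alpha_i\beta_i=1/2$. In pairs II and III, they depend only on
$$\textstyle\sum_i\lambda_i\beta_i=0,\qquad\sum_i\lambda_i\beta_i^2=1/4.\tag{7}$$
Couple these label totals to be equal. The counts of one-record components are then determined by the counts of larger components. For pair I, the two light vectors are therefore at expected $\ell_1$ distance $O(n\mu)$.

For pairs II and III we also compare two-record components. Count the pairs of light records that have given labels and share a vertex in a given layer. This count has the same mean under both hypotheses, by (7):

- In the first layer, $s_i$ has $\lambda_iY'$ observations. So the mean is $(n^2/Y')\sum_i\lambda_i\chi(\beta_i)$, for a quadratic $\chi$ determined by the labels.
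- In the second layer, the mean depends only on the law of the second-layer state given the entry action. That law is determined by $\sum_i\lambda_i(1+u\beta_i)(1\pm\beta_i)$.

The count has variance $O(n\mu)$. It differs from the corresponding number of components by $O(n\mu^2)$ in expectation, because a connected pair that is not a component lies in a connected triple. Components with at least three records also number $O(n\mu^2)$ in expectation.

In all three pairs, the light vectors are thus at expected $\ell_1$ distance $O(\sqrt{n\mu}+n\mu^{k-1})$. Apply Lemma 6 once for each differing component, using the translation invariance of total variation. The two laws of $Z$ are within
$$o(1)+O\big(\sqrt\mu+\sqrt n\,\mu^{k-1}\big)=o(1)+O\big(c_0^{\,k-1/2}\big).$$
This is below $1/4$ for small $c_0$ and large $Y$. Section D.1 now gives the three polynomial lower bounds.

### D.4 No rank condition

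Use states $o,z_1,z_2,z_3$ and actions $0,1,2$. At home, action $1$ pays $1/5$ and leads to one of the $z_j$, while action $2$ pays $0$ and stays. At $z_j$, actions $1$ and $2$ bet on the sign as before, and action $0$ now pays $3/5$. All three lead home.

Let $q$ be the probability of entering $\{z_1,z_2\}$. The best excursion through the $z_j$ is worth $\frac25(q-\frac12)$. Suppose that each $z_j$ is entered with probability at least $1/40$. Then Assumptions 1 and 2 hold with absolute constants in both of the following cases. Up to a shift, take $h(o)=0$.

- If $q\le1/4$, staying is optimal. Take $h(z)=\max_aR(z,a)-\rho^*+1/20$.
- If $q\ge3/4$, entering is optimal. Take $h(z)=\max_aR(z,a)-\rho^*$.

**The emissions.** Put $D=\lceil\log Y\rceil$, $n=\lfloor Y/(400D)\rfloor$, $b=D/(20n)$ and $a=b/(9D^2)$. Let $p_0,\dots,p_D$ be the extremal points of the Chebyshev polynomial of degree $D$ on $[a,b]$. Let $w_j$ be the value at zero of the $j$-th Lagrange polynomial for these points. Then
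$$\textstyle\sum_jw_j=1,\qquad\sum_jw_jp_j^s=0\quad(1\le s\le D).\tag{8}$$
The signs of the $w_j$ alternate. Interpolating the Chebyshev polynomial itself gives
$$S:=\sum_j|w_j|=\cosh\Big(2D\operatorname{artanh}\frac1{3D}\Big)\in[1.2,\,1.3].$$

Write $w_j^\pm$ for the positive and negative parts. In $M_0$, independently for each $j$, give $z_3$ a $\mathrm{Poi}(w_j^+/(Sp_j))$ number of observations of weight $p_j$. Give each of $z_1,z_2$ a $\mathrm{Poi}(w_j^-/(2Sp_j))$ number of them. In $M_1$, exchange $w^+$ and $w^-$. The entry action draws an observation with probability proportional to its weight. This defines both $T$ and $O$.

The expected number of observations is at most $1/a\le0.45Y$. The total weight of each state has variance at most $b=o(1)$, and $\sum_jw_j^-/S\in[1/12,1/8]$. So with probability $1-o(1)$ the instance uses at most $Y$ symbols and falls in the required case. Conditioning on this event costs $o(1)$ in total variation.

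**The data.** Draw each observation of weight $p$ a $\mathrm{Poi}(np)$ number of times, with its signs, and list the draws in random order. With probability $1-o(1)$ this supplies at least $n/2$ independent excursions.

The numbers of observations with $i$ plus signs and $i'$ minus signs, for $t=i+i'\ge1$, form a sufficient statistic. They are independent Poisson variables. Their means under the two hypotheses differ by
$$\Big[\binom ti2^{-t}-\tfrac12\mathbb 1\{ii'=0\}\Big]\ \frac nS\sum_jw_j\,e^{-np_j}\frac{(np_j)^{t-1}}{t!}.$$
The bracket vanishes for $t=1$, and its absolute values sum to at most $2$ for each $t$. For $t\ge2$, expand the exponential. There is no constant term, and (8) cancels all degrees up to $D$. The total variation distance is at most the sum of the absolute differences of the means, which is at most
$$2n\sum_{s>D}\frac{(2nb)^s}{s!}\le2n\sum_{s>D}\Big(\frac e{10}\Big)^s\le nY^{-1.3}=o(1).$$
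Section D.1, with $\lfloor n/2\rfloor$ excursions, gives the lower bound $\Omega(Y/\log Y)$.

### D.5 Proof of part 2

Use $M_1$ of pair I, with one mask observation. Let the number $Y'$ of light observations be the largest even integer at most $B-2$. Then $Y^*\le B$. Reveal to the agent the hidden states of all past observations.

During the first $Y'/4$ steps, action $1$ at home produces a new observation of $s_1$ with probability at least $1/16$, and likewise for $s_2$. The name of a new observation has the same law in both cases, and the two states have different optimal actions. So the next step is a mistake with probability at least $1/16$. Any other action at home is itself a mistake. The agent is at home at least every second step, so it makes $\Omega(B)$ mistakes in expectation, and (1) completes the proof. ∎
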